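# Linear Belief Compression of Inexactly Specified POMDPs

Claude

*Autonomous unpublished manuscript*

### A polynomial-time algorithm with box-constrained backups

**Abstract.** The smallest lossless linear compression of a partially observable Markov decision process (POMDP) can be computed by exact linear algebra, but an arbitrarily small error in the model can destroy it. This paper shows that its benefit can be recovered from the inexact model. Suppose that an explicitly given POMDP lies within distance $\delta$ of an unknown model with a lossless compression of dimension $k$. We compute a linear compression of dimension at most $k$ that preserves the value of every policy, at given initial beliefs, up to a certified error $O(N^4(\delta+\tau))$. Here $N$ is the product of the problem dimensions and the effective horizon, $\tau$ is an arbitrary tolerance, and the running time is polynomial in the input size, the horizon and $\log(1/\tau)$. No condition on singular values, mixing or exploration is needed. The compressed Bellman backup is modified by a box constraint and a small slack, after which value iteration always converges. When the nearby compression is lossless at all beliefs, the error term linear in $\delta$ can be made independent of the number of states. In contrast, the distance to the nearest losslessly compressible model is NP-hard to approximate even within an almost exponential factor.

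## 1 Introduction

An agent that cannot observe the state of its environment must plan over probability distributions on states, called beliefs. POMDPs are the standard model for this task. The dimension of their belief space equals the number of states, which is one of the main obstacles to solving them.

Belief compression replaces the belief by a short vector. Value-directed compression (VDC) derives a linear map from the model parameters (Poupart and Boutilier 2002; Poupart 2005). Other methods fit a map to sampled beliefs (Roy et al. 2005; Li et al. 2007; Theocharous and Mahadevan 2010). For exact models the lossless problem is solved, since it is an instance of the minimisation of weighted automata (Schützenberger 1961).

Real models, however, are estimated from data and stored in finite precision. Wang et al. (2015) re-examined the linear methods and found that the exact theory can then fail completely. In one of their experiments, VDC had residuals of order $10^{-10}$ and its value iteration diverged. They also showed that, for the earlier linear methods based on sampling, reconstructing the beliefs does not directly control the loss in value. Their findings raise a basic question: *if a POMDP is close to one that can be compressed without loss, can an equally small and provably accurate compression be found efficiently?*

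We answer this question positively, for compressions whose backups carry a box constraint and a slack. Let $\delta_k$ be the distance from the given POMDP to the nearest model with a lossless $k$-dimensional compression. One polynomial-time computation yields, for every $k$, a compression whose error is at most a fixed polynomial in the problem size and horizon times $\delta_k+\tau$. The guarantee is informative when $\delta_k$ is inverse-polynomially small, which is the accuracy that polynomially many samples provide. We know of no earlier polynomial-time method with such a guarantee over all policies.

The main difficulty is that the reachable beliefs and values are NP-hard to optimise over, so they must be enclosed in a simpler set. Enclosing them one step at a time can lose a factor at each step, and hence an exponential factor overall. We use a commutator identity to arrange that the error of the previous enclosure enters the next one only through its *square*.

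After fixing notation (§2), we discuss the existing guarantees and define the modified backup (§3). We then construct the enclosure (§4) and derive the compression, with consequences for estimated models and equivalence testing (§5). In the setting of VDC we remove the number of states from the leading error term (§6). Finally, we show that two natural strengthenings of the guarantee are NP-hard (§7) and conclude (§8).

## 2 POMDP Basics

A POMDP $\mathcal M$ has $n$ states, actions $\mathcal A$, observations $\mathcal Z$ and discount factor $0<\eta<1$. The entry $T^{a,z}_{ss'}$ is the probability of moving from $s$ to $s'$ and observing $z$ under action $a$. The reward vectors are $R_a\in[-1,1]^n$. We are also given initial beliefs $b_1,\dots,b_m$, such as a single starting belief, a sample of beliefs, or all $n$ corners of the simplex. Put

$$H=\frac1{1-\eta},\qquad N=n\,m\,|\mathcal A|\,|\mathcal Z|\,H .$$

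The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm. All constants hidden by $O(\cdot)$ are absolute.

### 2.1 Policies and Their Values

A *letter* is a pair $\ell=(a,z)$, and a *history* is a word $h=\ell_1\cdots\ell_t$. We write $T^h=T^{\ell_1}\cdots T^{\ell_t}$. A policy $\pi$ maps histories to actions, and its *tree* consists of the histories consistent with it. Once $\pi$ is fixed, sums over histories range over its tree, and $gz$ denotes $g$ followed by $(\pi(g),z)$. For each $t$, the matrix $\sum_{|g|=t}T^g$ is stochastic.

The value of $\pi$ is $V^\pi(b)=b^\top\alpha^\pi$, where

$$\alpha^\pi=\sum_h\eta^{|h|}T^hR_{\pi(h)},\qquad \|\alpha^\pi\|_\infty\le H,$$

and $V^*=\sup_\pi V^\pi$. Let $\alpha_g$ be the $\alpha$-vector of the continuation of $\pi$ after $g$. For arbitrary vectors $y_g$, define the *defects*

$$d_g=y_g-R_{\pi(g)}-\eta\sum_zT^{\pi(g),z}y_{gz}.$$

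The vectors $\alpha_g$ have zero defects, so induction on $t$ gives

$$y_\emptyset-\alpha^\pi=\sum_{|g|<t}\eta^{|g|}T^gd_g+\eta^t\sum_{|g|=t}T^g(y_g-\alpha_g).\tag{1}$$

### 2.2 Distance to Lossless Compressibility

A *model* $\mathcal M_\circ=(b_j^\circ,T_\circ^\ell,R_a^\circ)$ is any collection of real vectors and matrices of the same shapes as those of $\mathcal M$. It need not be a POMDP. Its *rank* is the rank of the pairing $(u',u)\mapsto u'^\top u$ between the spaces

$$U'=\operatorname{span}\{(T_\circ^h)^\top b_j^\circ\},\qquad U=\operatorname{span}\{T_\circ^hR_a^\circ\},\tag{2}$$

where $h$ ranges over all histories.

The rank is the least dimension of a linear system reproducing all the numbers $b_j^{\circ\top}T_\circ^hR_a^\circ$. A lossless VDC of dimension $k$ implies rank at most $k$. So does either sufficient condition for lossless compression in Theorem 2 of Wang et al. (2015). If the initial beliefs span $\mathbb R^n$, the rank is $\dim U$, the dimension found by exact VDC.

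The distance between $\mathcal M$ and $\mathcal M_\circ$ is

$$\max\Big\{\max_j\|b_j^\circ-b_j\|_1,\ \ \max_a\|R_a^\circ-R_a\|_\infty,\ \ \max_{s,a}\sum_{z,s'}\big|(T_\circ^{a,z}-T^{a,z})_{ss'}\big|\Big\}.$$

Let $\delta_k$ be the least distance from $\mathcal M$ to a model of rank at most $k$. The minimum is attained because these models form a closed nonempty set.

For a model at distance $\delta$, write $E^\ell=T_\circ^\ell-T^\ell$. We will use the bounds

$$\sum_\ell\|E^\ell\|_{\rm F}^2\le n|\mathcal A|\delta^2,\qquad \sum_\ell\|T^\ell\|_{\rm F}^2\le n|\mathcal A|,\qquad \sum_\ell\|T^\ell\|_*^2\le n^2|\mathcal A|.\tag{3}$$

Here $\|\cdot\|_*$ is the nuclear norm, which is at most the sum of the absolute values of the entries.

## 3 Linear Belief Compression

A linear compression is given by $F\in\mathbb R^{n\times k}$ and $F^\dagger\in\mathbb R^{k\times n}$, through

$$\tilde b=F^\top b,\qquad \tilde R_a=F^\dagger R_a,\qquad \tilde T^{a,z}=F^\dagger T^{a,z}F .$$

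As in Wang et al. (2015), we put $A=FF^\dagger$.

### 3.1 Limitations of Existing Guarantees

The loss bound for lossy VDC (Poupart 2005) involves the norm of the compressed value function, which may be infinite. The bound of Wang et al. (2015, Theorem 3) requires $\eta\|A\|_\infty<1$. It is also proportional to $\|I-A\|_\infty$, which is at least 1 whenever $k<n$.

Kiefer and Wachter (2014) give a numerically stable Krylov method for weighted automata. As they point out, their theorem does not bound the dimension of the output in the presence of rounding. Kiefer and Tang (2021) study perturbed models for the more restrictive reduction by bisimulation.

Balanced truncation of switched systems (Petreczky et al. 2013) requires common quadratic Lyapunov inequalities. Singular value truncation of automata (Balle et al. 2019) measures an $\ell_2$ error over words. Neither bounds the loss of every policy in terms of $\delta_k$.

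Liu and Moitra (2024) learn any low-rank *uncontrolled* process from conditional queries, without conditioning assumptions. Their basis needs to cover only most of the histories generated by that process. Under control this is not enough, because a history that is exponentially rare under random actions may be certain under some policy.

### 3.2 Boxed Backups and Their Convergence

To prevent divergence, we keep the compressed $\alpha$-vectors bounded. The idea of enforcing bounded coefficients by convex programming is used by Liu and Moitra (2024) and Golowich et al. (2025) for sampling from learned sequence models. The following is a version for planning. A *box* means a linear image of $[-1,1]^k$.

**Definition 1.** A *boxed compression* is a linear compression together with two boxes in $\mathbb R^k$, the range $\mathcal K$ and the slack $\mathcal J$. A *labelling* of a policy $\pi$, of depth $t\le\infty$, assigns a vector $x_g\in\mathcal K$ to each history in its tree with $|g|\le t$, such that

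$$x_g-\tilde R_{\pi(g)}-\eta\sum_z\tilde T^{\pi(g),z}x_{gz}\in\mathcal J\qquad(|g|<t).\tag{4}$$

The compression is *$\varepsilon$-faithful*, with tail constant $\rho$, if the following hold.

1. Every policy has a labelling of infinite depth.
2. Every labelling of depth $t$ of any policy $\pi$ satisfies $|\tilde b_j^\top x_\emptyset-V^\pi(b_j)|\le\varepsilon+\rho\eta^t$ for all $j$.

All compressions constructed below have $\rho=O(N^2)$. The corresponding value iteration is

$$\Gamma_0=\mathcal K,\qquad \Gamma_{t+1}=\mathcal K\cap\bigcup_a\Big(\tilde R_a+\eta\sum_z\tilde T^{a,z}\Gamma_t+\mathcal J\Big),\qquad \tilde V_t(\tilde b)=\max_{x\in\Gamma_t}\tilde b^\top x,$$

where the sums are Minkowski sums. It uses only $k$-dimensional data.

**Lemma 1.** *For an $\varepsilon$-faithful compression, the functions $\tilde V_t$ are piecewise linear and convex, and they decrease to a finite limit. At each initial belief $b$,*

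$$V^*(b)-\varepsilon\le\tilde V_t(\tilde b)\le V^*(b)+\varepsilon+\rho\eta^t .$$

*Any policy with a depth-$t$ labelling that attains $\tilde V_t(\tilde b)$ loses at most $2\varepsilon+\rho\eta^t$ at $b$.*

*Proof.* By induction, $\Gamma_t$ is a finite union of polytopes and consists of the root labels of all depth-$t$ labellings. These sets are therefore nested, and they are nonempty by condition 1. The root label of an infinite labelling of $\pi$ lies in every $\Gamma_t$ and has value at least $V^\pi(b)-\varepsilon$. This gives the lower bound. The other claims follow from condition 2. ∎

Condition 2 applies to every member of $\Gamma_t$. Hence pruning $\Gamma_t$ in any manner cannot produce the inflated values that Wang et al. observed for VDC. Also, $\tilde V_t(\tilde b)+\varepsilon$ is a valid upper bound on $V^*(b)$, although $\tilde b$ is not a distribution.

## 4 An Ellipsoid Enclosing All Policies

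For a positive semidefinite operator $G$ on a Euclidean space, let $\mathcal E(G)$ be the image of the unit ball under $G^{1/2}$. We call $G$ the *Gramian* of this ellipsoid. If $G\succ0$, the ellipsoid is the unit ball of the norm $\|M\|_G=\langle M,G^{-1}M\rangle^{1/2}$. In this section the space is $\mathbb R^{n\times n}$ with the Frobenius inner product.

For $t\le\infty$, let $\mathcal P_t$ be the set of *policy operators*

$$M=(1-\eta)\sum_{|h|<t}c_h\eta^{|h|}T^h,\qquad |c_h|\le1,\tag{5}$$

where the sum runs over the tree of an arbitrary policy. Each row of such a matrix has $\ell_1$-norm at most 1, so $\|M\|_{\rm F}\le\sqrt n$.

We seek an ellipsoid that contains $\mathcal P_\infty$ and whose members nearly preserve every subspace preserved by a nearby model.

### 4.1 Commutator Certificates

A tensor $\Xi=\sum_iL_i\otimes L_i'$ of $n\times n$ matrices acts on matrices by $\Xi[W]=\sum_iL_iWL_i'$. A *certificate* for $M$ is a family $\Xi=(\Xi_\ell)$ of such tensors satisfying

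$$MW-WM=\sum_\ell\Xi_\ell[\,T^\ell W-WT^\ell\,]\qquad\text{for all }W\in\mathbb R^{n\times n}.\tag{6}$$

This is a system of $n^4$ homogeneous linear equations in $(M,\Xi)$. For $G\succ0$, define the cost

$$q_G(M,\Xi)=\frac{\|M\|_{\rm F}^2}{3n}+\frac1{5H^2|\mathcal Z|}\sum_\ell\Big(\frac{\|\Xi_\ell\|_{\rm F}^2}{n^2}+\|\Xi_\ell\|_{G\otimes G}^2\Big).$$

Policy operators have certificates by the product rule, as in the free differential calculus of Fox (1953). To bound their cost despite the exponential size of the tree, we use a form of the little Grothendieck inequality (see Pisier 2012).

**Lemma 2.** *Let $p_g$ and $v_g$ be vectors in Euclidean spaces, with $\sum_g\|p_g\|<\infty$ and $\|v_g\|\le1$. If $\|\sum_gc_gp_g\|\le1$ whenever all $|c_g|\le1$, then $\|\sum_gp_g\otimes v_g\|_{\rm F}^2\le\pi/2$.*

*Proof.* For a standard Gaussian vector $\xi$, we have $v=\sqrt{\pi/2}\,\|v\|\,\mathbb E[\xi\operatorname{sign}\langle\xi,v\rangle]$. The tensor therefore equals $\sqrt{\pi/2}\,\mathbb E[p(\xi)\otimes\xi]$, where

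$$p(\xi)=\sum_g\|v_g\|\operatorname{sign}\langle\xi,v_g\rangle\,p_g .$$

The coordinates of $\xi$ are orthonormal random variables. Bessel's inequality gives $\|\mathbb E[p(\xi)\otimes\xi]\|_{\rm F}^2\le\mathbb E\|p(\xi)\|^2\le1$. ∎

**Lemma 3.** *Let $t\le\infty$ and $G\succ0$. If $\mathcal P_t\subseteq\mathcal E(G)$, then every $M\in\mathcal P_{t+1}$ has a certificate with $q_G(M,\Xi)\le1$.*

*Proof.* Write $M$ as in (5). For each history $h$,

$$T^hW-WT^h=\sum_{h=g\ell h'}T^g(T^\ell W-WT^\ell)T^{h'} .$$

Hence (6) holds with

$$\Xi_\ell=\sum_{|g|<t}\eta^{|g|+1}T^g\otimes M_{g\ell},\qquad M_{g\ell}=(1-\eta)\sum_{h'}c_{g\ell h'}\eta^{|h'|}T^{h'},\tag{7}$$

where coefficients not occurring in (5) are zero.

Each $M_{g\ell}$ lies in $\mathcal P_t$, and for fixed $g$ at most $|\mathcal Z|$ of them are nonzero. Every combination of the matrices $\eta^{|g|+1}T^g$ with coefficients in $[-1,1]$ lies in $H\mathcal P_t$. Apply Lemma 2, rescaled, to these matrices and the tuples $v_g=(M_{g\ell})_\ell$. In the $G$-norm and the Frobenius norm respectively, it gives

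$$\sum_\ell\|\Xi_\ell\|_{G\otimes G}^2\le\tfrac\pi2H^2|\mathcal Z|,\qquad \sum_\ell\|\Xi_\ell\|_{\rm F}^2\le\tfrac\pi2H^2|\mathcal Z|\,n^2 .$$

Thus $q_G\le1/3+\pi/5<1$. ∎

Conversely, a cheap certificate forces near-invariance. Put $\kappa=3Hn\sqrt{|\mathcal A||\mathcal Z|}$.

**Lemma 4.** *Let $U$ be a subspace invariant under all the matrices $T_\circ^\ell$ of a model at distance $\delta$. Let $P$ be the orthogonal projector onto $U$, and put $Q=I-P$. Suppose that $\|QM'P\|\le\gamma$ for all $M'\in\mathcal E(G)$. Then every $M$ with a certificate of cost $q_G\le1$ satisfies*

$$\|QMP\|\le\kappa\,(\sqrt n\,\delta+\gamma^2).$$

*Proof.* Take $W=P$ in (6). Since $QT_\circ^\ell P=0$,

$$T^\ell P-PT^\ell=QT^\ell P-PT^\ell Q=-QE^\ell P-PT^\ell Q .$$

Multiplying (6) by $Q$ on the left and by $P$ on the right gives

$$QMP=-\sum_\ell Q\,\Xi_\ell[QE^\ell P]\,P-\sum_\ell Q\,\Xi_\ell[PT^\ell Q]\,P.\tag{8}$$

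Fix unit vectors $\varphi\perp U$ and $u\in U$. For all vectors $v,w$,

$$\varphi^\top\Xi_\ell[vw^\top]u=\big\langle\Xi_\ell,\ (\varphi v^\top)\otimes(wu^\top)\big\rangle.\tag{9}$$

Expanding $W$ in matrix units shows that $|\varphi^\top\Xi_\ell[W]u|\le\|\Xi_\ell\|_{\rm F}\|W\|_{\rm F}$. By Cauchy–Schwarz and (3), the first sum in (8) therefore contributes at most

$$nH\sqrt{5|\mathcal Z|}\cdot\sqrt{n|\mathcal A|}\,\delta\le\kappa\sqrt n\,\delta .$$

The matrix $PT^\ell Q$ need not be small. However, its singular value decomposition is a combination of matrices $vw^\top$ with unit vectors $v\in U$ and $w\perp U$. For such vectors, *both* linear functionals $M'\mapsto\varphi^\top M'v$ and $M'\mapsto w^\top M'u$ are bounded by $\gamma$ on $\mathcal E(G)$. The right side of (9) is then at most $\gamma^2\|\Xi_\ell\|_{G\otimes G}$ in absolute value. So the second sum contributes at most

$$\gamma^2\sum_\ell\|\Xi_\ell\|_{G\otimes G}\|T^\ell\|_*\le\gamma^2H\sqrt{5|\mathcal Z|}\cdot n\sqrt{|\mathcal A|}\le\kappa\gamma^2.\qquad∎$$

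Quadratic estimates of this kind are familiar from the perturbation theory of invariant subspaces (Stewart 1973). Here no spectral separation is required.

### 4.2 Iterating the Enclosure

Let $\Phi(G)$ be the Gramian of the ellipsoid

$$\{M:\ M\text{ has a certificate with }q_G(M,\Xi)\le1\}.$$

It can be computed by rational linear algebra. Let the columns of $B$ be a basis of the solutions of (6), let $S$ be the matrix of $q_G$, and let $J$ extract the component $M$. Then $\Phi(G)=JB(B^\top SB)^{-1}B^\top J^\top$.

> **Algorithm 1: Enclosing Gramian**
>
> 1. Input $\mathcal M$ and $\tau\in(0,1)$. Set $G_0=\tau^2I$ and $t_*=\lceil H\rceil\lceil\log_2(n/\tau)\rceil$.
> 2. For $t=0,\dots,t_*-1$, obtain $G_{t+1}$ by rounding the entries of $\Phi(G_t)+2\tau^2I$ symmetrically to multiples of $\tau^2/n^2$.
> 3. Return $G=4G_{t_*}$.

From now on, *polynomial time* means time polynomial in $H$ and in the bit length of the rational input, including $\tau$.

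**Theorem 1.** *Algorithm 1 runs in polynomial time. Its output satisfies $\mathcal P_\infty\subseteq\mathcal E(G)$, and $\|M\|_{\rm F}=O(\sqrt n)$ on $\mathcal E(G)$. Suppose further that*

$$\Delta:=\kappa\sqrt n\,\delta+\tau\le\frac1{8\kappa}.\tag{10}$$

*Then $\|QMP\|\le8\Delta$ for every $M\in\mathcal E(G)$ and every subspace $U$ as in Lemma 4.*

*Proof.* The matrices $G_t$ have order $n^2$, so the rounding gives

$$\Phi(G_t)+\tau^2I\preceq G_{t+1}\preceq\Phi(G_t)+3\tau^2I .$$

The first term of the cost gives $\Phi(G_t)\preceq3nI$. This proves the Frobenius bound. It also bounds the bit length of $G_t$ uniformly in $t$, which gives the running time.

Since $\mathcal P_0=\{0\}$, Lemma 3 yields $\mathcal P_t\subseteq\mathcal E(G_t)$ by induction. A member of $\mathcal P_\infty$ differs from its truncation in $\mathcal P_{t_*}$ by at most $\sqrt n\,\eta^{t_*}\le\tau$ in Frobenius norm. As $G_{t_*}\succeq\tau^2I$, it lies in $2\mathcal E(G_{t_*})=\mathcal E(G)$.

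Let $\gamma_t$ be the maximum of $\|QMP\|$ on $\mathcal E(G_t)$. Then $\gamma_0\le\tau$, and Lemma 4 gives

$$\gamma_{t+1}\le\kappa(\sqrt n\,\delta+\gamma_t^2)+2\tau\le2\Delta+\kappa\gamma_t^2 .$$

By (10), $\gamma_t\le4\Delta$ implies $\gamma_{t+1}\le2\Delta+16\kappa\Delta^2\le4\Delta$. The final step of the algorithm doubles this bound. ∎

The algorithm is not given $\delta$ or $U$. Its single output is valid for all nearby models at once.

## 5 Balanced Truncation for Belief Compression

We now derive one ellipsoid for values and one for beliefs, and balance them in the manner of Moore (1981).

**Theorem 2.** *A deterministic polynomial-time algorithm, given $\mathcal M$ and $\tau\in(0,1)$, returns for every $0\le k\le n$ a boxed compression of dimension at most $k$ and a number $\varepsilon_k$. The compression is $\varepsilon_k$-faithful, and*

$$\varepsilon_k=O\big(N^4(\delta_k+\tau)\big).$$

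*Proof.*

**Construction.** Take $G$ from Theorem 1 and consider the ellipsoids

$$\Big\{H\sum_aM_aR_a:\ \sum_a\|M_a\|_G^2\le1\Big\},\qquad \Big\{\sum_jM_j^\top b_j:\ \sum_j\|M_j\|_G^2\le1\Big\}.\tag{11}$$

The second contains $M^\top b_j$ for every $M\in\mathcal P_\infty$. The first contains each $R_a$, because $(1-\eta)I\in\mathcal P_\infty$.

The first also contains every $\alpha^\pi$. To see this, let $M_a$ be the operator (5) with $t=\infty$ and $c_h=\mathbf 1[\pi(h)=a]$. Then $\alpha^\pi=H\sum_aM_aR_a$. Every signed sum $\sum_a\pm M_a$ lies in $\mathcal P_\infty$, so averaging over the signs gives $\sum_a\|M_a\|_G^2\le1$.

Let $Y_0$ and $X_0$ be the Gramians of the first and second ellipsoids in (11), each increased by $\tau^2I$. With $\lambda=1/(4n|\mathcal A|)$, solve the linear equations

$$Y=Y_0+\lambda\sum_\ell T^\ell Y(T^\ell)^\top,\qquad X=X_0+\lambda\sum_\ell(T^\ell)^\top XT^\ell.\tag{12}$$

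By (3), the linear maps on the right have norm at most $1/4$ with respect to the spectral norm. The solutions are thus unique, with $Y\succeq Y_0$ and $\|Y\|\le\frac43\|Y_0\|$, and likewise for $X$.

Next compute rational matrices $C,D$ such that

$$Y\preceq CC^\top\preceq4Y,\qquad X\preceq DD^\top\preceq4X,\qquad D^\top C=\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_n>0).$$

Over the reals, a singular value decomposition $\frac94X^{1/2}Y^{1/2}=O_1\Sigma O_2^\top$ gives $C=\frac32Y^{1/2}O_2$ and $D=\frac32X^{1/2}O_1$. For rational output, approximate $C$ and $\Sigma$ and set $D=C^{-\top}\Sigma$. Polynomially many bits suffice, since the eigenvalues of $X$ and $Y$ lie between $\tau^2$ and $O(N^2)$.

Define two norms on $\mathbb R^n$ by $|y|_{\rm in}=\|C^{-1}y\|$ and $|y|_{\rm out}=\|D^\top y\|$. By (12), every $T^\ell$ has operator norm at most $\Lambda=\lceil4\sqrt{n|\mathcal A|}\rceil$ in each of them.

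Let $F$ consist of the first $k$ columns of $C$, and let $F^\dagger$ consist of the first $k$ rows of $C^{-1}=\Sigma^{-1}D^\top$. Put $\sigma=\sigma_{k+1}$, with $\sigma_{n+1}=0$. Then

$$|(I-A)y|_{\rm out}\le\sigma|y|_{\rm in},\qquad \sigma_i|(F^\dagger y)_i|\le|y|_{\rm out},\qquad |Fe|_{\rm out}^2=\sum_{i\le k}\sigma_i^2e_i^2.\tag{13}$$

The boxes are

$$\mathcal K=[-1,1]^k,\qquad \mathcal J=\{e:\ \sigma_i|e_i|\le|\mathcal Z|\Lambda\sigma\text{ for all }i\}.$$

**Every policy has a labelling.** Put $x_g=F^\dagger\alpha_g$. This lies in $\mathcal K$ because $|\alpha_g|_{\rm in}\le1$. The left side of (4) equals

$$\eta F^\dagger\sum_zT^{\pi(g),z}(I-A)\alpha_{gz},$$

which lies in $\mathcal J$ by (13).

**Every labelling is accurate.** Given a labelling of depth $t$, let $e_g$ be the left side of (4), and put

$$y_g=Fx_g,\qquad w_g=R_{\pi(g)}+\eta\sum_zT^{\pi(g),z}y_{gz}.$$

Then $|y_g|_{\rm in}\le\sqrt k$ and $|w_g|_{\rm in}\le1+|\mathcal Z|\Lambda\sqrt k$. The defects of the $y_g$ are $d_g=Fe_g-(I-A)w_g$. By (13),

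$$|d_g|_{\rm out}\le\theta:=(1+2|\mathcal Z|\Lambda\sqrt k)\,\sigma .$$

Fix an initial belief $b$ and let $p_g=(1-\eta)\eta^{|g|}D^{-1}(T^g)^\top b$. A combination of the $p_g$ with coefficients in $[-1,1]$ equals $D^{-1}M^\top b$ for some $M\in\mathcal P_\infty$, so it has norm at most 1. The trace of an $n\times n$ matrix is at most $\sqrt n$ times its Frobenius norm. Lemma 2 therefore gives

$$\Big|\sum_{|g|<t}\eta^{|g|}b^\top T^gd_g\Big|=H\Big|\sum_{|g|<t}\langle p_g,D^\top d_g\rangle\Big|\le2H\sqrt n\,\theta .$$

The last term of (1) has sup-norm at most $\eta^t(\sqrt k\|C\|+H)$. By Theorem 1 and (11),

$$\|Y\|^{1/2}=O\big(Hn\sqrt{|\mathcal A|}\big),\qquad \|X\|^{1/2}=O\big(\sqrt{nm}\big).\tag{14}$$

So the compression is faithful with $\rho=O(N^2)$ and $\varepsilon_k=2H\sqrt n\,\theta$, where square roots are rounded up. If this number exceeds $H$, return instead the zero-dimensional compression, which is $H$-faithful.

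**Comparison with $\delta_k$.** Let $\delta=\delta_k$. If (10) fails, then $\delta+\tau>1/(8\kappa^2\sqrt n)$, and so $\varepsilon_k\le H\le72N^4(\delta+\tau)$. We may therefore assume (10).

Choose a model of rank at most $k$ at distance $\delta$. Let $P,P'$ be the orthogonal projectors onto its spaces $U,U'$ in (2), with complements $Q,Q'$. Both $U$ and $U'^\perp$ are invariant under every $T_\circ^\ell$. Theorem 1 thus bounds $\|QMP\|$ and $\|P'MQ'\|$ by $8\Delta$ on $\mathcal E(G)$.

We also have $\|QR_a\|\le\sqrt n\,\delta$ and $\|Q'b_j\|\le\delta$. Consequently, for $M\in\mathcal E(G)$,

$$\|QMR_a\|=O(\sqrt n\,\Delta),\qquad \|Q'M^\top b_j\|=O(\Delta).$$

By Cauchy–Schwarz in (11),

$$\|QY_0^{1/2}\|=O\big(H\sqrt{n|\mathcal A|}\,\Delta\big),\qquad \|Q'X_0^{1/2}\|=O(\sqrt m\,\Delta).\tag{15}$$

These bounds also hold for $Y$ and $X$. Indeed,

$$\|QT^\ell Y^{1/2}\|\le\|T^\ell\|\,\|QY^{1/2}\|+\|E^\ell\|\,\|Y\|^{1/2},$$

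so (12) and (3) give

$$\|QY^{1/2}\|^2\le\|QY_0^{1/2}\|^2+\tfrac12\|QY^{1/2}\|^2+\tfrac12\delta^2\|Y\|.$$

Rearranging and using (14) with $\sqrt n\,\delta\le\Delta$ proves (15) for $Y$. The transposed argument applies to $X$.

Finally, $P'P$ has rank at most $k$, and $I-P'P=Q'+P'Q$. Hence

$$\sigma\le\|D^\top(I-P'P)C\|\le\|Q'D\|\,\|C\|+\|D\|\,\|QC\|=O\big(Hn\sqrt{m|\mathcal A|}\,\Delta\big).$$

Substituting and using $k\le n$ gives

$$\varepsilon_k=O\big(H^3n^4\sqrt m\,(|\mathcal A||\mathcal Z|)^{3/2}(\delta+\tau)\big)=O\big(N^4(\delta+\tau)\big).\qquad∎$$

The returned number $\varepsilon_k$ is a valid error bound for every input. The nearby model is used only to show that this bound is small.

### 5.1 Estimated Models and Equivalence Testing

An empirical estimate of a low-rank POMDP can have full rank however many samples are taken. Theorem 2 nevertheless compresses it to the true dimension.

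**Corollary 1.** *Consider a POMDP of rank at most $k$, with known rational rewards, discount and initial beliefs. Suppose that the next state and observation can be sampled for each state–action pair. Then $\operatorname{poly}(N,1/\varepsilon,\log(1/p))$ samples, and time polynomial in this number and the input length, suffice to compute a boxed compression of dimension at most $k$ that is $\varepsilon$-faithful to the true values with probability at least $1-p$.*

*Proof.* By Hoeffding's inequality and a union bound, this many samples put the empirical POMDP within $\delta=c\varepsilon/N^4$ of the true one, for any fixed $c>0$. Apply Theorem 2 with $\tau=\delta$. The true $\alpha$-vectors have defects at most $\delta+\eta\delta H=H\delta$ in the empirical model. By (1), the values in the two models differ by at most $H^2\delta$. Choose $c$ small enough. ∎

Call two models, each with one initial belief, *equivalent* if all their numbers $b^\top T^hR_a$ agree. Exact equivalence is decidable in polynomial time (Schützenberger 1961; Tzeng 1992). We obtain a test that tolerates errors in the parameters.

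**Corollary 2.** *For two POMDPs with the same actions, observations and discount, one can compute in polynomial time an upper bound on $\sup_\pi|V_1^\pi(b_1)-V_2^\pi(b_2)|$. This bound is $O(N^4(\delta+\tau))$ whenever moving each model by at most $\delta$ can make them equivalent. Here $N$ refers to their disjoint union.*

*Proof.* Give the disjoint union the belief $(b_1/2,b_2/2)$ and negate the rewards of the second model. Equivalent pairs then have rank zero. Return $2\varepsilon_0$ from Theorem 2. ∎

## 6 A Sharper Bound for Value-Directed Compression

VDC asks for a compression that is accurate at every belief. This corresponds to taking the $n$ corners as the initial beliefs. In this case the dependence on $n$, $|\mathcal A|$ and $|\mathcal Z|$ can be confined to a second-order term.

**Theorem 3.** *Suppose that the initial beliefs are the corners of the simplex. For each $k$, one can compute in polynomial time a number $\varepsilon_k$ and an $\varepsilon_k$-faithful boxed compression of dimension at most $k$, with*

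$$\varepsilon_k\le24(k+1)^4H^3\,\delta_k+\operatorname{poly}(N)\,(\delta_k+\tau)^2 .$$

*Proof.* As before, we return the zero-dimensional compression if the computed bound exceeds $H$. We may therefore assume (10), with $\delta=\delta_k$, when estimating $\varepsilon_k$. Fix a nearest model of rank at most $k$. Since $\delta<1$, its initial vectors are linearly independent, so $\dim U\le k$. Call a quantity *negligible* if it is at most $\operatorname{poly}(N)(\delta+\tau)^2$.

**A polytope of values.** Take $G$ from Theorem 1. Diagonalising $q_G$ over the rationals gives a symmetric parallelepiped $\Pi$ with

$$\{q_G\le1\}\subseteq\Pi\subseteq\{q_G\le\operatorname{poly}(N)\}.$$

Let $\mathcal V$ consist of the vectors $y=H\sum_aM_aR_a$ for which $\|y\|_\infty\le H$, each $M_a$ has a certificate $\Xi^a$ with $(M_a,\Xi^a)\in\Pi$, and

$$\Big\|H\sum_a\Big(M_a\dot R_a+\sum_\ell\Xi_\ell^a[\dot T^\ell]R_a\Big)\Big\|_\infty\le H^2\tag{16}$$

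for every perturbation $(\dot T,\dot R)$ of size at most 1 in the distance of §2.2.

For each coordinate, the maximum in (16) over perturbations is a sum of maxima of absolute values of linear forms in $(M,\Xi)$. Thus $\mathcal V$ is a symmetric polytope over which we can optimise by a linear program of polynomial size.

The polytope contains every $\alpha^\pi$. Use the operators $M_a$ from the proof of Theorem 2 and their certificates (7). The vector in (16) is then

$$\sum_g\eta^{|g|}T^g\Big(\dot R_{\pi(g)}+\eta\sum_z\dot T^{\pi(g),z}\alpha_{gz}\Big),$$

whose sup-norm is at most $H(1+\eta H)=H^2$.

**The polytope is close to $U$.** For a certified pair in $\Pi$, identity (8) can be rewritten as

$$QMP+\sum_\ell Q\,\Xi_\ell[E^\ell]\,P=\sum_\ell Q\,\Xi_\ell\big[PE^\ell+QE^\ell Q-PT^\ell Q\big]\,P .$$

Apply (9) to the singular value decomposition of each of the three terms on the right. By Theorem 1, the first two gain one factor $8\Delta$ in addition to the small factor $E^\ell$, and the third gains two such factors. The right side is therefore negligible.

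Multiply by $R_a^\circ=PR_a^\circ$ and sum over $a$. Replacing $R_a^\circ$ by $R_a$ in the terms containing $E^\ell$ makes a negligible change. We conclude that $y$, plus the vector in (16) for the perturbation $(E,R^\circ-R)$, is at negligible distance from $U$. Hence every $y\in\mathcal V$ is within

$$\omega=H^2\delta+\operatorname{poly}(N)(\delta+\tau)^2$$

of $U$ in sup-norm.

Let $\mathcal V^+$ be the convex hull of $\mathcal V$, the vectors $\pm R_a$, and the sets $\sum_zT^{a,z}\mathcal V$. Since $U$ is invariant under every $T_\circ^\ell$, each point of $\mathcal V^+$ is within $\omega+\delta(H+\omega)\le3\omega$ of $U$.

**The basis.** We use the maximum-volume argument of Goreinov and Tyrtyshnikov (2011). If $\mathcal V^+$ spans fewer than $k$ dimensions, use that smaller dimension below; the residual $\theta$ will then be zero.

Choose $k$ points of $\mathcal V^+$ and $k$ states such that the resulting $k\times k$ matrix $S$ is nonsingular. Whenever exchanging at most one point and at most one state more than doubles $|\det S|$, make the exchange. The determinant is linear in the new point, so the best exchange is found by linear programming. Taking basic solutions keeps all bit lengths polynomially bounded. The search therefore stops after polynomially many exchanges.

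Let $F^\dagger$ restrict a vector to the chosen states. Let $F$ be the matrix of chosen points multiplied by $S^{-1}$. Cramer's rule gives $|F_{si}|\le2$. Compute

$$\theta=\max_{y\in\mathcal V^+}\|(I-A)y\|_\infty .$$

To bound $\theta$, suppose that $r=((I-A)y)_s\ne0$. Border $S$ with the point $y$ and the state $s$ to obtain $S'$. Then $r=\det S'/\det S$, and local maximality bounds every entry of $S'^{-1}$ by $2/|r|$. Since $\dim U\le k$, the matrix $S'$ is entrywise within $3\omega$ of a singular matrix. Thus

$$1\le\frac{2(k+1)}{|r|}\cdot3(k+1)\omega,\qquad\text{so}\qquad\theta\le6(k+1)^2\omega .$$

**The boxes.** Apply the same search to $F^\dagger\mathcal V$, in coordinates on its span and exchanging points only. It gives at most $k$ points $v_i\in\mathcal V$ such that

$$F^\dagger\mathcal V\subseteq\mathcal K:=\Big\{\sum_ic_iF^\dagger v_i:\ |c_i|\le2\Big\}.$$

This is the barycentric spanner of Awerbuch and Kleinberg (2008). Put $\mathcal J=[-\theta,\theta]^k$.

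The labels $x_g=F^\dagger\alpha_g$ lie in $\mathcal K$. They satisfy (4), because $\sum_zT^{a,z}(I-A)\alpha_{gz}$ has sup-norm at most $\theta$.

Conversely, given any labelling, write $x_g=F^\dagger y_g$ with $y_g\in2k\mathcal V$. The defects of the $y_g$ lie in $(4k+1)\mathcal V^+$. With $e_g$ denoting the left side of (4),

$$F^\dagger d_g=e_g-\eta F^\dagger\sum_zT^{\pi(g),z}(I-A)y_{gz}.$$

Hence $\|F^\dagger d_g\|_\infty\le(2k+1)\theta$. From $d_g=FF^\dagger d_g+(I-A)d_g$ we obtain

$$\|d_g\|_\infty\le\big(2k(2k+1)+4k+1\big)\theta .$$

Also $\|Fx_\emptyset-y_\emptyset\|_\infty\le2k\theta$. Identity (1) now gives

$$\|Fx_\emptyset-\alpha^\pi\|_\infty\le4(k+1)^2H\theta+(2k+1)H\eta^t .$$

Return $\varepsilon_k=4(k+1)^2H\theta$, which is at most $24(k+1)^4H\omega$. ∎

## 7 Hardness of Stronger Guarantees

Lossy VDC tries to make the residuals $R_a-F\tilde R_a$ and $T^\ell F-F\tilde T^\ell$ small. For orthonormal $F$, small residuals exhibit a nearby model of rank at most $k$, namely

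$$R_a^\circ=F\tilde R_a,\qquad T_\circ^\ell=T^\ell-(T^\ell F-F\tilde T^\ell)F^\top .$$

Our algorithms do not find such a model. The next theorem shows that, unless P = NP, no efficient algorithm can always make these residuals as small as $\operatorname{poly}(N)(\delta_k+\tau)$.

**Theorem 4.** *For every fixed $0<c<1$, it is NP-hard, given $\mathcal M$ and $k$, to approximate $\delta_k$ within a factor $2^{n^{1-c}}$. This holds with one observation, $\eta=1/2$, and the corners as initial beliefs.*

*Proof.* We reduce from positive 1-in-3 SAT (Schaefer 1978). The variables are indexed by $2,\dots,d$, and each clause requires exactly one of three distinct variables to equal 1.

**A bilinear system.** For $y\in\mathbb R^d$ and $x=(x^+,x^-)\in\mathbb R^{2d}$, put $w_{ij}=y_ix_j^+$. Consider the forms

$$w_{ij}-w_{ji},\qquad w_{ii}-w_{1i},\qquad w_{ii}+w_{jj}+w_{ll}-w_{11}\quad\text{for each clause }\{i,j,l\}.$$

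Replace each term $-w_{ij}$ by $y_ix_j^-$, and add all the forms $y_i(x_j^++x_j^-)$. This gives forms $y^\top C_qx$, where each $C_q$ is nonnegative with entries summing to at most 4.

If $\hat x\in\{0,1\}^d$ is a satisfying assignment extended by $\hat x_1=1$, then all the forms vanish at $y=\hat x$ and $x=(\hat x,-\hat x)$.

Conversely, suppose that unit vectors $x,y$ make every form at most $\zeta=c_0/d^2$ in absolute value, where $c_0$ is a small absolute constant. The displayed forms are then at most $2\zeta$ in absolute value, and some $|w_{ij}|\ge1/(\sqrt2d)-\zeta$. Since $w$ has rank at most one,

$$w_{ii}w_{jj}=w_{ij}^2+O(\zeta),\qquad w_{11}w_{ii}=w_{ii}^2+O(\zeta).$$

The first identity gives some $|w_{ii}|\ge1/(2d)$. The second puts every $w_{ii}$ within $O(\sqrt\zeta)$ of $0$ or $w_{11}$. For small $c_0$, it follows that $|w_{11}|\ge1/(3d)$ and that each $w_{ii}/w_{11}$ is within $1/10$ of $\{0,1\}$. Rounding these ratios satisfies every clause.

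**The POMDP.** There are blocks $S_0,\dots,S_L$ of $2d$ states each, a block $S_*$ of $d$ states, and a sink.

- Action $j\in\{1,\dots,L\}$ moves each state of $S_j$ to its copy in $S_{j-1}$. It does so with probability $1/2$ for the first state and probability 1 for the others.
- Action $q$ moves from $S_*$ to $S_L$ according to $C_q/4$.
- All remaining probability goes to the sink.

One action has the all-ones reward vector $\mathbf 1$. The others have reward $r$, the indicator of the first state of $S_0$. Put $k=L+d+1$.

**Satisfiable instances.** Change $r$ by at most $2^{-L}$, so that its other coordinates in $S_0$ agree with $2^{-L}x$. Successive multiplication by $T^1,\dots,T^L$ produces one vector in each block, ending with $2^{-L}x$ in $S_L$. The vectors $C_qx$ lie in the hyperplane $y^\perp$ of the block $S_*$. Together with $\mathbf 1$, these vectors span an invariant space of dimension at most $k$. Thus $\delta_k\le2^{-L}$.

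**Unsatisfiable instances.** Suppose that $\delta=\delta_k\le1/(64n)$. The space $U$ of a nearest model has dimension at most $k$. Its projectors satisfy

$$\|Q\mathbf 1\|,\ \|Qr\|,\ \|QT^aP\|\le\sqrt n\,\delta .$$

Put $\hat T^a=T^a-\mathbf 1e_{\rm sink}^\top$. Then $\|\hat T^a\|\le2\sqrt n$ and $\|Q\hat T^aP\|\le2\sqrt n\,\delta$. The range of $\hat T^j$ is supported on $S_j$.

We claim that each $S_j$ supports a unit vector $v_j$ within $8\sqrt n\,\delta$ of $U$. Take $v_0=r$. Given $v_{j-1}$, the vector $\hat T^jPv_{j-1}$ is supported on $S_j$ and is within $2\sqrt n\,\delta$ of $U$. Its norm is at least $1/2-16n\delta\ge1/4$. Normalising it proves the claim.

Each vector $C_qv_L$, placed in $S_*$, is consequently within $O(n\delta)$ of $U$. By the analysis of the bilinear system, the convex hull of the vectors $\pm C_qv_L$ contains the ball of radius $c_0/d^2$ in that block. So every unit vector supported on $S_*$ is within $O(nd^2\delta)$ of $U$.

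The vectors $\mathbf 1,v_0,\dots,v_L$ and the coordinate vectors of $S_*$ span $k+1$ dimensions. A unit vector in this span has coefficients $O(\sqrt n)$: the coefficient of $\mathbf 1$ is its sink coordinate, and the remaining spanning vectors are orthonormal. Every such unit vector is therefore within $\operatorname{poly}(n)\delta$ of $U$. One of them is orthogonal to $U$, so $\delta\ge1/\operatorname{poly}(n)$.

Since $n=O(dL)$, taking $L=d^{\lceil2/c\rceil}$ gives the stated gap for all large $d$. ∎

One might instead ask for a certified error comparable with the best *achievable* error at dimension $k$. This fails already for $k=0$, where the best error is $\sup_\pi|V^\pi(b)|$. The reason is a classical construction (Papadimitriou and Tsitsiklis 1987; Condon 1993).

Given a 3-CNF formula with $d$ variables and $p$ clauses, let the environment draw a hidden clause, read $d$ actions as an assignment, and stop unless the clause is satisfied. Repeat this for $L$ rounds and then pay reward 1 once, with $H=Ld+1$. The optimal value is at least $1/e$ if the formula is satisfiable, and at most $e^{-L/p}$ otherwise. There are $O(Ldp)$ states, so approximation within $2^{n^{1-c}}$ is again NP-hard.

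## 8 Conclusion

A lossless linear compression remains usable after a small perturbation of the model, provided that the backup is given a range and a slack. From the perturbed POMDP alone, a polynomial-time algorithm finds a compression of no larger dimension, with convergent value iteration and a certified error for every policy. The error is within a polynomial factor of the perturbation, up to an arbitrary tolerance, although approximating the smallest such perturbation is NP-hard.

The results are theoretical, and we report no experiments. Algorithm 1 has on the order of $|\mathcal A||\mathcal Z|n^4$ unknowns, so it is not a practical method for thousands of states. Solving the compressed problem can still take exponential time. Two questions remain open: whether the boxes can be dispensed with while keeping polynomial time and polynomial loss, and whether the number of states can also be removed from the second-order term of Theorem 3.

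## References

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74.

Balle B, Panangaden P, Precup D (2019) Singular value automata and approximate minimization. *Mathematical Structures in Computer Science* 29. arXiv:1711.05994.

Condon A (1993) The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity* 3.

Fox RH (1953) Free differential calculus I. *Annals of Mathematics* 57.

Golowich N, Liu A, Shetty A (2025) Provably learning from modern language models via low logit rank. Preprint.

Goreinov SA, Tyrtyshnikov EE (2011) Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm. *Doklady Mathematics* 83.

Kiefer S, Tang Q (2021) Approximate bisimulation minimisation. arXiv:2110.00326.

Kiefer S, Wachter B (2014) Stability and complexity of minimising probabilistic automata. *ICALP*. arXiv:1404.6673.

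Li X, Cheung WK, Liu J, Wu Z (2007) A novel orthogonal NMF-based belief compression for POMDPs. *ICML*.

Liu A, Moitra A (2024) Model stealing for any low-rank language model. arXiv:2411.07536.

Moore BC (1981) Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Transactions on Automatic Control* 26.

Papadimitriou CH, Tsitsiklis JN (1987) The complexity of Markov decision processes. *Mathematics of Operations Research* 12.

Petreczky M, Wisniewski R, Leth J (2013) Balanced truncation for linear switched systems. arXiv:1302.0221.

Pisier G (2012) Grothendieck's theorem, past and present. *Bulletin of the AMS* 49.

Poupart P (2005) *Exploiting structure to efficiently solve large scale partially observable Markov decision processes.* PhD thesis, University of Toronto.

Poupart P, Boutilier C (2002) Value-directed compression of POMDPs. *NIPS*.

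Roy N, Gordon G, Thrun S (2005) Finding approximate POMDP solutions through belief compression. *Journal of Artificial Intelligence Research* 23.

Schaefer TJ (1978) The complexity of satisfiability problems. *STOC*.

Schützenberger MP (1961) On the definition of a family of automata. *Information and Control* 4.

Stewart GW (1973) Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review* 15.

Theocharous G, Mahadevan S (2010) Compressing POMDPs using locality preserving non-negative matrix factorization. *AAAI*.

Tzeng W (1992) A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing* 21.

Wang Z, Crook PA, Tang W, Lemon O (2015) On the linear belief compression of POMDPs: a re-examination of current methods. arXiv:1508.00986.
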